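# Edge-Based Mutation Can Slow Down Single-Objective Shortest Path Search on Sparse Digraphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baswana et al. [FOGA 2009] proved that a (1+1) EA minimizing the sum of all path lengths solves the single source shortest path problem in expected time $O(n^3\log(nw_{\max}))$. Doerr and Johannsen [GECCO 2010] improved this guarantee by a factor of $n^2/m$ by letting the mutation sample only the $m$ edges of the graph. We show that the actual runtimes can be in the opposite order. We construct directed graphs with at most $2n$ edges and weights of $O(n)$ bits on which, up to polylogarithmic factors, the edge-based algorithm needs $n^3$ steps and the original one needs $n^2$. With multi-objective selection, edge-based mutation solves the same instances in almost linear time. For graphs with at most $2n$ edges, both the cubic bound and the slowdown by a factor of $n$ are best possible up to polylogarithmic factors.

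**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms, Performance

## 1. INTRODUCTION

One purpose of runtime analysis is to guide the choice of representations and fitness functions for evolutionary algorithms (EAs). The single source shortest path (SSSP) problem has served as a test case for both choices.

Scharnow, Tinnefeld and Wegener [7] proved an $O(n^3)$ bound for a (1+1) EA that treats the path length of each vertex as a separate objective. A tight analysis was given in [2]. Baswana et al. [1] showed that the sum of these lengths also works as a fitness function. They obtained an upper bound of $O(n^3\log(nw_{\max}))$, where $w_{\max}$ is the largest weight, and an example requiring $\Omega(n^3)$ steps.

In these papers a mutation gives a random vertex a random predecessor. On a sparse graph, nearly all such proposals are not edges. Doerr and Johannsen [4] therefore sample from the $m$ edges instead, which improves the bounds for both fitness functions by a factor of $n^2/m$. In the single-objective case their bound is $O(mn\log(nw_{\max}))$. To our knowledge, neither a lower bound beyond order $mn$ nor an instance on which edge-based mutation is asymptotically slower has been published.

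We give both. For $m\le 2n$, write $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ for bounds that hide powers of $\log n$. We construct directed graphs with $\log w_{\max}=O(n)$ that have the following expected optimization times.

| Mutation | Selection | Time |
|---|---|---|
| edge-based | single-objective [4] | $\tilde\Theta(n^3)$ |
| vertex-based | single-objective [1] | $\tilde\Theta(n^2)$ |
| edge-based | multi-objective [4] | $\tilde O(n)$ |

Thus the predicted gain of a factor $n$ becomes a loss of almost the same factor. More generally, for every $W\ge n^{11}$, the worst case of the first algorithm on digraphs with at most $2n$ edges and weights at most $W$ is $\tilde\Theta(n^2\min\{n,\log W\})$. This determines, up to logarithmic factors, how far the analysis of [1, 4] can be improved for that algorithm on such graphs. The hidden powers of $\log n$ are large, and we have not tried to reduce them.

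The slowdown comes from steps in which one change pays for another, harmful one. That global mutations can hurt in this way is known for bit strings [3]. Here, edge-based mutation hits a vertex of linear in-degree in a constant fraction of all steps, so a small supply of improvements can damage the same vertex again and again. Our graph passes this damage on to one bottleneck after another.

Two ingredients are borrowed. Our basic gadget is a variant of the path with shortcuts in the lower bound of [1]. Our upper bound combines the drift estimate of [1, 4] with the elimination of edges of large reduced cost, an idea going back to Tardos [8]. Reichel and Skutella [6] obtain weight-independent bounds for search heuristics by another route, replacing the weights by equivalent smaller ones.

Section 2 defines the algorithms and Section 3 proves the upper bound. Section 4 contains the construction and the lower bound. Section 5 shows that the other algorithms are fast on the same graphs.

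## 2. ALGORITHMS

Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ edges and positive integer weights $w$. Every vertex is reachable from the source $s$, and no edge enters $s$. A solution gives each $v\ne s$ a predecessor, on which $v$ is said to *hang*.

If the predecessors define a path of $G$ from $s$ to $v$, then $v$ is *connected* and its *value* $f(v)$ is the weight of this path. Otherwise $f(v)=nw_{\max}$. The fitness is $f=\sum_v f(v)$.

An *elementary mutation* proposes a pair $(v,v')$ and makes $v$ the predecessor of $v'$. A *step* applies $1+\mathrm{Pois}(1)$ independent elementary mutations and keeps the result if the fitness has not increased.

- The *vertex-based EA* draws pairs uniformly from the $N=(n-1)^2$ pairs with $v'\notin\{s,v\}$.
- The *edge-based EA* draws them uniformly from the $N=m$ edges.

Initially, each vertex independently picks a uniformly random predecessor among those that mutation can propose. The *multi-objective* variant accepts a step only if no value increases.

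We divide a run into *epochs* of $N$ steps. A *single mutation* is a step with one elementary mutation. A given pair is proposed by a single mutation with probability $1/(eN)$. For sets $Y,E'$ of pairs, the probability that two different elementary mutations of a step lie in $Y$ and $E'$, respectively, is at most

$$3|Y||E'|/N^2. \tag{1}$$

This holds because a step has three ordered pairs of elementary mutations in expectation.

The *tension* of an edge $(v,v')$ is $f(v')-f(v)-w(v,v')$. A single mutation with an edge of positive tension increases no value and lowers $f(v')$ by the tension.

We use the multiplicative drift theorem [5]. If a nonnegative process on a finite state space loses in expectation at least a fraction $\delta$ of its value per step while it is at least $x_{\min}$, then it falls from $x_0$ to below $x_{\min}$ in expected time at most $(1+\ln(x_0/x_{\min}))/\delta$.

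## 3. UPPER BOUND

**THEOREM 1.** *The expected optimization time of the edge-based EA is*
$$O\big(mn\min\{\log(nw_{\max}),\,m\log n\}\big).$$

*Proof.* Let $\delta(v)$ be the distance from $s$ to $v$. As in [1], call $d(v)=f(v)-\delta(v)$ the delay of $v$ and $g=\sum_v d(v)$ the gap.

Some vertex has delay at least $g/n$, and the tensions along a shortest path to it add up to this delay. Hence a step reduces the gap by at least $g/(emn)$ in expectation. Since $g\le n^2w_{\max}$, this gives the first bound, which is that of [4].

After an expected $O(mn\log n)$ steps we have $g<w_{\max}$, and from then on all vertices are connected. The delay of a vertex is then the sum of the nonnegative reduced costs $r(v,v')=w(v,v')+\delta(v)-\delta(v')$ along its path. If $g>0$, the solution therefore uses an edge of reduced cost $r\ge g/n^2$. After another $O(mn\log n)$ expected steps the gap is below $r$, and this edge is never used again. This can happen at most $m$ times. □

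For $m\le2n$ the bound is $O(n^3\log n)$. On such graphs the vertex-based EA needs $\Omega(n^2)$ expected steps, because some vertex other than $s$ has in-degree at most two and must receive one of these edges. So the ratio of the two expected times is always $O(n\log n)$.

## 4. LOWER BOUND

Let $n$ be sufficiently large and put

$$\lambda=\lceil\ln^2 n\rceil,\qquad Q=\lambda^{20},\qquad R=\lfloor n/\lambda^{57}\rfloor .$$

Fix $1\le K\le R$. For $1\le k\le K$ let $c_k=n^{10(K-k+1)}$ and $b_k=c_k/n^5$. Edges have weight 1 unless stated otherwise. A *pendant* of $v$ is a vertex whose only incoming edge comes from $v$.

A *gadget* with input $v_0$, supplier $p$, offset $o$ and length $\ell$ has vertices $v_1,\dots,v_{\ell\lambda}$, the last of which is its output. It has the following edges:

- *line edges* $(v_{i-1},v_i)$;
- *side edges* $(p,v_i)$ of weight $o+i$;
- for $i\le\lambda$, further side edges of weight $o+i-1$ to $v_i$ from each of $Q$ fixed pendants of $p$.

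Every side edge into $v_i$ thus offers the value $f(p)+o+i$. We split the gadget into $\ell$ consecutive *segments* of $\lambda$ vertices. A gadget or segment *conducts* if all its vertices use line edges, and is *cut* otherwise.

The graph $G_{n,K}$ uses these gadgets, for $1\le k\le K$ and $1\le i\le R$.

| Gadget | $M_k$ | $U_k$ | $F_k$ | $V_k$ | $S$ | $C_i$ |
|---|---|---|---|---|---|---|
| Supplier | $s$ | $s$ | $s$ | $s$ | $z$ | $z$ |
| Offset | $b_k$ | $3b_k$ | $4b_k$ | $c_k$ | $n$ | $in$ |
| Length | $\lambda^3$ | $\lambda^3$ | $\lambda^3$ | $\lambda^{15}$ | $\lambda^9$ | $\lambda^{15}$ |

They are assembled as follows. In a chain, the output of each part is the input of the next.

1. The chain $M_K,\dots,M_1$ starts at $s$ and has output $x$. The chain $F_K,\dots,F_1$ starts at $s$ and has output $a$.
2. The chain $U_K,j_K,V_K,\dots,U_1,j_1,V_1$ starts at $s$ and has output $z$. Here the *junction* $j_k$ is a single vertex with an edge from the output $u_k$ of $U_k$. It has $\lambda^{22}$ pendants.
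3. The vertices $x$ and $z$ have sets $H_x$ and $H_z$ of $\lfloor n/10\rfloor$ pendants each.
4. A vertex $y$ has edges from $x$ and from all of $H_z$. It has an edge of weight $b_k$ to each $j_k$.
5. A vertex $q$ has edges from $s$ and from all of $H_x$.
6. The *clock* is the chain $C_1,\dots,C_R$ starting at $a$. Each of its vertices has $\lambda^{40}$ pendants. The gadget $S$ also has input $a$.
7. There are two families of $\lfloor n/(10Q)\rfloor$ *leaves*, each leaf having $Q$ pendants. A *pump leaf* has an edge from $q$ and an edge of weight 2 from $s$. A *starter leaf* has edges from $z$ and from the output of $S$.
8. All remaining vertices, more than $n/2$ of them, are pendants of $s$.

The edges from $H_z$ to $y$ and from $H_x$ to $q$ are *hub edges*. A *core edge* is an edge that is not a hub edge and enters neither a leaf nor a pendant. There are $O(n/\lambda^{36})$ core edges. We have $n\le m\le2n$ and $w_{\max}\le n^{10K+1}$.

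A path from $s$ contains at most one side edge with supplier $s$, one with supplier $z$, and one edge leaving $y$. So connected vertices have value at most $(1+o(1))c_1$, and by item 8 their values sum to less than $nw_{\max}$. Consequently, a step is always accepted if it lowers the number of disconnected vertices, and never if it raises it.

**THEOREM 2.** *With probability $1-n^{-\omega(1)}$, the edge-based EA needs at least $Kn^2/\lambda^{43}$ steps on $G_{n,K}$.*

Taking $K=\min\{R,\lfloor(\log_nW-1)/10\rfloor\}$ and using Theorem 1 gives the following.

**COROLLARY 3.** *Let $W\ge n^{11}$. The worst expected optimization time of the edge-based EA on digraphs with $n$ vertices, at most $2n$ edges and weights at most $W$ is $\tilde\Theta(n^2\min\{n,\log W\})$.*

We first describe the idea. In round $k$ the bottleneck is $V_k$. While it is cut, $z$ has value about $c_k$, and the clock slowly moves its vertices from $z$ to the cheaper vertex $a$. Each such move can pay for hanging $y$ on $H_z$. If $j_k$ hangs on $y$, this undoes the progress in $V_k$.

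As long as $M_k$ and $U_k$ are cut, $j_k$ is the only junction that prefers $y$, so the damage is cheap. These two gadgets and $F_k$ are kept cut by the pump leaves, which produce many improvements whenever $q$ is moved to $H_x$. Finally, $F_k$ and $S$ restart the mechanism after $V_k$ has been completed.

We write w.o.p. for "with probability $1-n^{-\omega(1)}$". Each such statement below is used for polynomially many choices of parameters within the first $n^3$ epochs, so we may assume that all of them hold. By standard estimates we may also assume:

- every edge is proposed by a single mutation in any $\lambda$ consecutive epochs;
- any $\lambda^{15}$ consecutive epochs contain at most $n/Q$ proposals of core edges.

### Probabilistic tools

Let $L$ be a set of edges with distinct heads, with $\lambda\le|L|=o(m)$, and let $\gamma>0$ be a constant. Call a solution *favorable* for $L$ if the following holds for each edge of $L$ that it uses. With probability at least $\gamma/m$, the next step proposes no edge of $L$ and removes this edge but no other edge of $L$.

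**LEMMA 4.** *W.o.p., if at least half of the steps of epoch $\tau$ start from favorable solutions, then $\Omega(|L|)$ edges of $L$ are unused throughout epoch $\tau+1$.*

*Proof.* Mark the steps of the two epochs that propose an edge of $L$. The expected number of such proposals is $4|L|$, and they are uniform on $L$. By the Chernoff and bounded differences inequalities, with probability $1-e^{-\Omega(|L|)}$ there are at most $5|L|$ of them and they miss a set $L^*$ of at least $|L|/300$ edges.

Condition on the positions and contents of the marked steps. The other steps remain independent, and their removal probabilities do not decrease. An edge of $L^*$ that is removed cannot return in these two epochs.

While at least half of $L^*$ is in use, each unmarked favorable step removes one of its edges with probability at least $\gamma|L|/(600m)$. Under the hypothesis there are at least $m/3$ unmarked favorable steps. A Chernoff bound for the first $m/3$ of them completes the proof. □

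A gadget is *reset* in an epoch if its first segment is cut throughout that epoch.

**LEMMA 5.** *W.o.p. the following hold.*

*a) All gadgets are reset in epoch 0.*

*b) A gadget of length $\ell$ that is reset in epoch $\tau$ is cut throughout epochs $\tau,\dots,\tau+\ell-1$.*

*c) If the input of a gadget has value at least $f(p)+o$ throughout epoch $\tau$, then the gadget is reset in epoch $\tau+1$.*

*d) Let $v$ be one of the two possible predecessors of a family of leaves. If $v$ is at least as good as the other in at least half of the steps of epoch $\tau$, then $\Omega(n/Q)$ of these leaves hang on $v$ throughout epoch $\tau+1$.*

*e) In the situation of d), fix a gadget. Suppose that in at least half of the steps of epoch $\tau+1$ it would be accepted to move any one leaf away from $v$ together with any one vertex of the first segment to any side edge. Then the gadget is reset in epoch $\tau+2$.*

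*Proof.* As in Lemma 4, each segment has $\Omega(\lambda)$ line edges that are not proposed in epoch 0. Each of them is initially unused with probability at least $1/2$, independently. This gives a). Every cycle of the graph passes through all of $V_1$, so all vertices are connected initially and remain so.

If a segment is cut, every vertex $v_i$ in a later segment of the gadget has value exactly $f(p)+o+i$. Moving it to a side edge is then accepted. By Lemma 4, if a segment is cut throughout one epoch, the next segment is cut throughout the next epoch. This gives b).

Parts c) and d) follow in the same way from single mutations. In e), a given vertex is moved by one of $\Omega(n/Q)\cdot Q$ pairs of elementary mutations. These have total probability $\Omega(n/m^2)=\Omega(1/m)$, so Lemma 4 applies again. □

**LEMMA 6.** *Let $E'$ be a set of $O(Q\lambda)$ edges, and suppose an epoch begins with fitness at most $10n\Delta$. Call a step a disturbance if it proposes an edge of tension at least $\Delta$ and, in another elementary mutation, an edge of $E'$. W.o.p. the next $\lambda^{15}$ epochs contain fewer than $\lambda^2$ disturbances.*

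*Proof.* We first count the single mutations of tension at least $\Delta$. At most $10n/Q$ of them enter leaves, since each of those gains at least $Q\Delta$. At most $n/Q$ use core edges. A hub edge has positive tension only while its head uses a core edge, so at most $2+n/Q$ use hub edges. The total is at most $X=13n/Q$.

By (1), in every state a disturbance is at most $\rho=3e|E'|/m$ times as likely as such a single mutation. Among the first $X+\lambda^2$ steps of either kind, the number of disturbances is therefore dominated by a binomial variable of mean $(X+\lambda^2)\rho=O(\lambda)$. □

### One round

Fix $k$, write $b=b_k$ and $c=c_k$, and suppose $f\le2nc$. Then all gadgets $M_{k'},U_{k'},F_{k'},V_{k'}$ with $k'<k$ conduct, and their junctions do not hang on $y$.

Every value exceeds one of $0,b,2b,3b,4b,c,c+b$ by at most $b/n^2$. The *level* of $v$ is $\lfloor f(v)/b\rfloor$. A vertex is *high* if $f(v)\ge c$ and *low* otherwise. An edge is *strong* if its tension is at least $b/2$, and *draining* if its tension is at least $c/2$.

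**LEMMA 7.** *An accepted step that raises the level of a vertex inserts a strong edge into a vertex whose level falls. An accepted step that turns a low vertex high inserts a draining edge into a vertex that turns low.*

*Proof.* A rise in level costs more than $b/2$. The vertices whose level does not fall gain at most $b/n$ in total, so some level falls. On the new path to such a vertex, let $v'$ be the first vertex whose level falls and let $v$ be its new predecessor. Writing $f'$ for the new values,

$$f(v)+w(v,v')\le f'(v')+b/n^2\le f(v')-b/2 .$$

So $(v,v')$ was strong, and hence not in use. The second claim follows in the same way, since two low values, or two high values, differ by at most $5b=5c/n^5$. □

Call epoch $\tau$ *$k$-ready* if it begins with $f\le2nc_k$, the gadget $S$ is cut throughout it, and each of $V_k$ and $C_1$ is reset in one of the epochs $\tau-\lambda^9,\dots,\tau$. Epoch 0 is 1-ready.

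Call $M_k,U_k,F_k$ and all $V_{k'}$ with $k'>k$ the *guards* of round $k$. A solution is *regular* if $f\le 2nc$, all guards and $V_k$ are cut, and $S$ conducts.

**LEMMA 8.** *Within $\lambda^{14}$ epochs after a $k$-ready epoch there is an epoch $\sigma$ in which all guards and $C_2,\dots,C_R$ are reset. From the end of $\sigma$ on, $S$ conducts as long as $V_k$ is cut.*

*Proof.* By Lemma 5b), $V_k$ and $C_1$ are cut during these epochs. So $z$ is high, while $a$ is low.

Apply Lemma 6 with $\Delta=c/2$ to the edges into $S$. Among the first $\lambda^2$ stretches of $2\lambda^{11}$ epochs, one has no disturbance. By Lemma 7, the conducting initial part of $S$ cannot shrink during this stretch. It grows at least once every $\lambda$ epochs until it is complete. Hence $S$ conducts throughout two consecutive epochs.

Let $\tau$ be the last earlier epoch in which $S$ is cut in at least half of the steps. It is no earlier than the ready epoch. Put $\sigma=\tau+2$.

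While $S$ is cut, the starter leaves prefer $z$. While it conducts, moving a starter leaf away from $z$ gains at least $Qc/2$. Moving a vertex of a guard or of $C_2,\dots,C_R$ to a side edge loses at most $5nb$. Lemma 5e) gives the resets.

By Lemma 5d) applied to epoch $\tau+1$, a constant fraction of the starter leaves hang on the output of $S$ throughout $\sigma$. Moreover, $S$ conducts at some time in $\sigma$. Let $h$ count $H_z$, the starter leaves and their pendants. Only $o(n)$ other vertices can be high, so at that time $f\le(h-\Omega(n))c$. A solution in which both $S$ and $V_k$ are cut has $f\ge hc$, and so cannot occur afterwards. □

A *pulse* consists of three epochs $\tau,\tau+1,\tau+2$ with these properties:

- $q$ hangs on $s$ throughout $\tau$ and on $H_x$ throughout $\tau+2$;
- $j_k$ is high throughout $\tau+2$, unless the whole clock conducts at some time in $\tau+1$.

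**LEMMA 9.** *W.o.p., any $2\lambda^2$ consecutive epochs in which all solutions are regular contain a pulse.*

*Proof.* We show that, from any regular solution, the next $\lambda+4$ epochs contain a pulse or an irregular solution with probability $\Omega(1)$. Repeating this $\lambda$ times proves the lemma. We stop the process at the first irregular solution.

In a regular solution, $x,u_k,a$ have levels $1,3,4$, and $z$ is high. For $k'>k$ the vertex $u_{k'}$ has level 0. Call such a junction $j_{k'}$ *stray* if it hangs on $y$. Its descendants are its pendants and part of $V_{k'}$, since that gadget is cut.

The *front edge* of a cut gadget, or of the clock, is the line edge into its first vertex that uses a side edge. Comparing levels shows that every strong edge is of one of these types:

1. the front edges of $M_k,U_k,F_k,V_k$ and the clock;
2. $(x,y)$, $(y,j_k)$, $(u_k,j_k)$ and $(s,q)$;
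3. the unused edge into a starter leaf hanging on $z$, or an edge into a stray junction $j_{k'}$ or its gadget $V_{k'}$;
4. side edges of $V_k$, only if $y$ hangs on $H_z$;
5. edges from $s$ to pump leaves, only if $q$ hangs on $H_x$.

Only edges of types 1–3 can be draining. Put

$$Z=\#\{\text{starter leaves hanging on }z\}+\lambda^{22}\,\#\{\text{stray junctions}\},$$

and set $Z=0$ once the process has stopped. There are at most $Z+9$ edges of types 1–3, and at most $Z+\lambda^{22}$ of types 1–4.

*The variable $Z$ is usually zero.* Each leaf or junction counted in $Z$ is repaired by one single mutation. These mutations contribute $-Z/(em)$ to the expected change of $Z$.

Moving a starter leaf to $z$ requires a draining edge, by Lemma 7. Making a junction stray costs at least $\lambda^{22}b/2$. If all strong edges of a step have type 5, the proof of Lemma 7 shows that only the leaves concerned and their pendants fall in level. Each such leaf gains at most $2Qb$ together with its pendants. So a new stray junction requires an edge of types 1–4 or more than $\lambda$ elementary mutations.

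By (1), the expected change of $Z$ is at most

$$-\frac{Z}{em}+\frac nQ\cdot\frac{3(Z+9)}{m^2}+K\lambda^{22}\cdot\frac{3(Z+\lambda^{22})}{m^2}+n^{-\omega(1)}\le-\frac{Z-o(1)}{3m}.$$

Initially $Z\le n$. After $\lambda$ epochs we therefore have $\mathbb E[Z]=o(1)$, and $Z=0$ with probability $1-o(1)$.

*From $Z=0$ a pulse has constant probability.* Call a step *eventful* if it proposes one of the at most nine edges listed under types 1 and 2, strong or not, or if it makes $Z$ positive. While $Z=0$, a step is eventful with probability $O(1/m)$. We prescribe all eventful steps of the next four epochs.

- The first epoch has the single mutations $(x,y)$, $(y,j_k)$, $(s,q)$, in this order.
- The second and fourth epochs have none.
- The third epoch has one. It consists of the front edge of the clock, a hub edge into $q$ and a hub edge into $y$. If the whole clock conducts, it consists instead of the front edge of $V_k$ and a hub edge into $q$.

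The hub edges into $q$, and those into $y$, each form a constant fraction of $E$. So each prescribed step has probability $\Omega(1/m)$. Summing over the positions of these steps, the prescription is followed, or the process stops, with probability $\Omega(1)$.

Suppose it is followed. Each of the three single mutations is an improvement or changes nothing. After the first, $y$ cannot return to $H_z$ in an uneventful step, since this needs a draining edge. After the third, all strong edges have type 1 or 2, so uneventful steps raise no level. Thus $y$ hangs on $x$, $j_k$ on $y$, and $q$ on $s$ until the eventful step of the third epoch.

That step is accepted. The front edge of the clock gains at least $\lambda^{40}c/2$. The vertex $y$ has at most $2\lambda^{22}$ descendants, each losing at most $2c$, and moving $q$ loses at most $2nb$. In the alternative case, the front edge of $V_k$ gains at least $c/2>2nb$.

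Afterwards, $y$ and $q$ can leave their hub edges, and $j_k$ can leave $y$, only in an eventful step. Hence the last three epochs form a pulse. □

**LEMMA 10.** *After the epoch $\sigma$ of Lemma 8, and until $V_k$ first conducts, all solutions are regular and every guard has been reset within the last $3\lambda^2$ epochs. This period lasts at least $R\lambda^{15}/3$ epochs.*

*Proof.* Consider a pulse during which all solutions are regular. When $q$ hangs on $s$, the pump leaves are indifferent between $s$ and $q$. When it hangs on $H_x$, moving a pump leaf from $q$ to $s$ gains at least $Qb$.

We compare this gain with the loss from moving a vertex of a first segment to a side edge.

- In $M_k$, $U_k$ or $F_k$, the move is neutral if the gadget is cut at or before that vertex. Otherwise it is cut further on, and the loss is at most $5\lambda^4b$.
- In $V_{k'}$ with $k'>k$, the loss is at most $2nc_{k+1}<b$.
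- In a clock gadget whose input descends from $z$, the loss is at most $n^3<b$.

The pulse contains two consecutive epochs such that $q$ hangs on $s$ in at least half of the first and on $H_x$ in at least half of the second. By Lemma 5e), all gadgets just listed are reset. By Lemma 5c), so is $V_k$, unless the whole clock has conducted.

A reset keeps a guard cut for at least $\lambda^3$ epochs. The first claim therefore follows by induction over time from Lemmas 8 and 9.

Let $\tau_i$ be the first epoch after $\sigma$ in which $C_1,\dots,C_i$ conduct simultaneously. By readiness, $C_1$ and $V_k$ stay cut for at least $\lambda^{15}/2$ epochs after $\sigma$. Before $\tau_R$ every pulse resets $V_k$, so $V_k$ stays cut until then.

Before $\tau_i$, the input of $C_{i+1}$ descends from $z$. Hence $C_{i+1}$ is reset at most $3\lambda^2$ epochs before $\tau_i$, and Lemma 5b) gives $\tau_{i+1}\ge\tau_i+\lambda^{15}/2$. This proves the second claim. □

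**LEMMA 11.** *Let $k<K$, and suppose the period of Lemma 10 ends in epoch $\tau$. Then epoch $\tau+\lambda^8$ is $(k+1)$-ready.*

*Proof.* Once $V_k$ conducts, no vertex is high. So $f\le5nb$, the gadget $V_k$ conducts forever, and $z$ has level at most 3.

The guards were reset at most $3\lambda^2$ epochs earlier. In particular $a$ has level 4 throughout epoch $\tau+1$. By Lemma 5c), $S$ and $C_1$ are reset in epoch $\tau+2$. Both $S$ and $V_{k+1}$ remain cut beyond epoch $\tau+\lambda^8$.

It remains to bound the fitness. Apply Lemma 6 with $\Delta=b/2$ to the edges into $M_k,F_k,U_k$ and $j_k$. Before epoch $\tau+\lambda^8$ there is a stretch of $2\lambda^5$ epochs without a disturbance.

Consider the three paths formed by $M_k$, by $F_k$, and by $U_k$ followed by $j_k$. Their inputs have level 0, and so do their conducting initial parts. Every other way of entering these paths gives a positive level. By Lemma 7, the initial parts cannot shrink during the stretch. Each grows at least once every $\lambda$ epochs, so all three are completed.

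At that point no edge of weight at least $b$ is in use, and $f\le2nc_{k+1}$. □

*Proof of Theorem 2.* A solution in which some $V_k$ is cut is not optimal. Epoch 0 is 1-ready, so Lemmas 8, 10 and 11 apply to $k=1,\dots,K$ in turn.

If the rounds are not finished after $n^2$ epochs, the bound holds. Otherwise the run contains $K$ disjoint periods of at least $R\lambda^{15}/3$ epochs before it finds an optimum. These have at least $KmR\lambda^{15}/3\ge Kn^2/\lambda^{43}$ steps. □

## 5. THE OTHER ALGORITHMS

We now show that $G_{n,K}$ is easy if either the selection or the mutation is changed.

**THEOREM 12.** *From any initial solution on $G_{n,K}$, the expected optimization time is $O(n\lambda^{17})$ for the multi-objective edge-based EA, and $O(n^2\lambda^{17})$ for the single-objective vertex-based EA.*

The reason is that, without harmful steps, the gadgets are completed in parallel.

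**LEMMA 13.** *Consider $3\lambda^{17}$ epochs during which every pendant uses its edge and no value increases. Suppose that every edge is proposed by a single mutation in any $\lambda$ consecutive epochs. Then the final solution is optimal.*

*Proof.* After $2\lambda$ epochs, each vertex $v_i$ of a gadget with supplier $s$ has value at most $o+i$, and $f(j_k)\le3b_k+\lambda^4+1$. The input of every such gadget then has value strictly below its offset.

By induction, after $i\lambda$ further epochs we have $f(v_i)<o+i$, so $v_i$ uses its line edge forever. Thus all these gadgets conduct after $\lambda^{17}$ further epochs. Within another $\lambda$ epochs every $j_k$ hangs on $u_k$ for good. The values of $x$, $a$ and $z$ are now fixed and below $n$.

The same argument applies to $S$ and the clock, because $f(a)<n$ and consecutive clock offsets differ by $n>\lambda^{16}$. Another $2\lambda$ epochs settle $y$, $q$ and the leaves. No edge has positive tension now, so the solution is optimal. □

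**LEMMA 14.** *From any initial solution on $G_{n,K}$, the vertex-based EA connects all vertices in $O(n^2\log^2n)$ expected steps.*

*Proof.* Let $D$ be the number of disconnected vertices, which never increases. For the current solution, let $A_i$ be the expected positive part of the decrease of $D$ under $i$ random elementary mutations. The expected decrease of $D$ in one step is

$$\Gamma=\sum_{i\ge1}\frac{A_i}{e\,(i-1)!}.$$

We first bound the probability that a given connected vertex $v$ becomes disconnected. List its ancestors as $v=p_1,p_2,\dots$, and let $p_h$ be the first whose predecessor changes. Then $p_1,\dots,p_h$ all become disconnected, so at least $h$ other vertices become connected.

Keep only those elementary mutations whose heads were disconnected before the step. This subsequence disconnects nothing and still connects those $h$ vertices. It omits a mutation with head $p_h$.

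Give a pair with head $p_h$ the weight $1/h$, and give all pairs whose head is not on the list weight 0. A random pair has expected weight at most $\eta=(1+\ln n)/(n-1)$. For each subsequence and each mutation omitted from it, multiply the positive part of the decrease under the subsequence by the weight of that mutation. If $v$ becomes disconnected, the sum of these products is at least 1.

By independence, the probability of this event is at most

$$\eta\sum_{t\ge1}\frac1{e\,(t-1)!}\sum_{i=1}^{t-1}\binom ti(t-i)A_i
=\eta\sum_{i\ge1}\frac{i+2}{i!}A_i\le3e\eta\,\Gamma .$$

Now let $\Psi$ be the sum, over all vertices, of the least number of edges on a path to that vertex from a connected vertex. Every vertex is within three edges of $s$, so $D\le\Psi\le3D$.

Each positive term of $\Psi$ is lowered by some single mutation. A term can rise, by at most 3, only if a fixed nearest connected vertex becomes disconnected. Hence

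$$\Phi=\Psi+9en\eta D=O(D\log n)$$

decreases by at least $D/(eN)$ in expectation. Multiplicative drift gives the claim. □

*Proof of Theorem 12.* For the multi-objective algorithm, the hypotheses of Lemma 13 hold with probability $1-o(1)$ from any solution. Repeating the argument gives the expected time $O(m\lambda^{17})$.

For the vertex-based EA, first wait until all vertices are connected, using Lemma 14. From then on, an accepted step that increases some value must decrease another. It therefore inserts an edge of positive tension and a second edge of the graph. By (1), such a step is at most $3em/N=O(1/n)$ times as likely as a single mutation of positive tension.

There are $O(n/Q)$ core edges and edges into leaves. As in Lemma 6, single mutations with hub edges of positive tension number at most two plus the number of proposals of core edges. So $3\lambda^{17}$ epochs contain $O(\lambda^{17}n/Q)$ single mutations of positive tension in expectation.

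The probability that any value increases in this time is thus $O(\lambda^{17}/Q)=o(1)$. Lemma 13 applies with probability $1-o(1)$, and repetition gives the expected time $O(N\lambda^{17})$. □

## 6. CONCLUSION

On directed graphs with at most $2n$ edges and unrestricted weights, the single-objective edge-based (1+1) EA has worst-case expected optimization time $\tilde\Theta(n^3)$. It can be slower than the vertex-based algorithm by a factor of $\tilde\Theta(n)$, and slower than its multi-objective variant by a factor of $\tilde\Omega(n^2)$. The case $K=1$ shows that polynomial weights already allow a factor of $\tilde\Omega(n)$ in the latter comparison.

Sampling only edges thus has a cost that the earlier upper bounds do not show: it also makes harmful changes more likely to accompany an improvement. Our example concentrates these changes on two vertices of linear in-degree. We have not determined the worst case of the edge-based algorithm for bounded in-degree or for denser graphs.

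## References

[1] S. Baswana, S. Biswas, B. Doerr, T. Friedrich, P. P. Kurur, and F. Neumann. Computing single source shortest paths using single-objective fitness functions. In *Proc. of FOGA '09*, pages 59–66, 2009.

[2] B. Doerr, E. Happ, and C. Klein. Tight analysis of the (1+1)-EA for the single source shortest path problem. *Evolutionary Computation*, 19(4), 2011.

[3] B. Doerr, T. Jansen, and C. Klein. Comparing global and local mutations on bit strings. In *Proc. of GECCO '08*, pages 929–936, 2008.

[4] B. Doerr and D. Johannsen. Edge-based representation beats vertex-based representation in shortest path problems. In *Proc. of GECCO '10*, 2010.

[5] B. Doerr, D. Johannsen, and C. Winzen. Multiplicative drift analysis. *Algorithmica*, 64(4):673–697, 2012.

[6] J. Reichel and M. Skutella. On the size of weights in randomized search heuristics. In *Proc. of FOGA '09*, 2009.

[7] J. Scharnow, K. Tinnefeld, and I. Wegener. The analysis of evolutionary algorithms on sorting and shortest paths problems. *Journal of Mathematical Modelling and Algorithms*, 3(4):349–366, 2004.

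[8] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5(3):247–255, 1985.
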